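# Optimal Depth and Channel Count for Training Deep Narrow Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Choi, Ryu, and No showed that a ReLU convolutional network with $c$ input channels, $k$ outputs, and $c+k+1$ hidden channels becomes trainable as its depth tends to infinity, provided that a limiting kernel is positive definite. We determine how small this architecture can be made. For gradient flow from a data-independent initialization to fit any $N$ $\delta$-separated $d\times d$ images, $\lceil k/9\rceil$ channels are necessary and sufficient. For every fixed sufficient number of channels, the optimal depth is $\Theta(d+N+\log(1/\delta))$. At fixed depth, the number of channels must instead grow polynomially in $1/\delta$.

## 1 Introduction

Most proofs that gradient methods can train a neural network require the width to grow with the data set. Lee et al. (2022) showed that depth can take over this role. With a designed initialization, their convolutional neural network (CNN) with three channels has a neural tangent kernel (NTK) that stays constant during training in the infinite-depth limit.

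That result leaves the cost of trainability undetermined. It gives no explicit depth, it does not say whether three channels are needed, and it assumes that the limiting kernel is positive definite. Its authors also leave open whether depth has any advantage over width.

We answer these questions for the same architecture: $3\times3$ filters, zero padding, one bias per channel, ReLU, global average pooling, and no residual connections. We give matching upper and lower bounds on both the number of channels and the depth.

### 1.1 Prior works

The NTK was introduced by Jacot et al. (2018). Global convergence for CNNs with polynomially many channels was proved by Du et al. (2019) and Allen-Zhu et al. (2019). For fully connected networks and random data, Bombari et al. (2022) reach a nearly linear parameter count with widths of order $\sqrt N$, up to logarithms. Narrow networks with skip connections were analyzed by E et al. (2019), at depth polynomial in $N$, and by Chizat (2025), in the large-depth limit. Diederen et al. (2026) treat gradient flow for linear CNNs. The closest work is Lee et al. (2022). We know of no published guarantee for their architecture that combines a bounded number of channels with an explicit depth.

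More is known about expressivity. Universal approximation by deep CNNs is studied by Zhou (2020), Li et al. (2022), and Hwang and Kang (2022). Park et al. (2021) and Vardi et al. (2022) memorize discrete labels with sublinearly many parameters after projecting the data to a line. These constructions choose the weights with knowledge of the target.

Our proofs borrow several ideas. From Lee et al. (2022), who build on Kidger and Lyons (2020), we take output registers that are joined to features by weights initialized at zero. Factoring long filters into short ones and linearizing ReLU with large biases follow Zhou (2020). Hwang and Kang (2022) use zero padding to distinguish pixel positions, and Ye and Lim (2016) study products of Toeplitz matrices. Sawtooth functions and the counting of linear pieces come from Telgarsky (2016). The cascade of shrinking hash tables comes from Broder and Karlin (1990), and the final scaling argument from Chizat et al. (2019).

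### 1.2 Contribution

We construct an initialization with $\lceil k/9\rceil$ channels and depth $O(d+N+\log(1/\delta))$ from which gradient flow converges exponentially. Positive definiteness of its NTK is proved for arbitrary separated inputs. We then show that the channel count and each of the three terms in the depth are necessary. For ten classes with one-hot labels, one channel suffices, where Lee et al. (2022) use twelve. The bounds also give an exponential advantage of depth over width for training.

The main difficulty is that a one-channel layer has only ten parameters, all shared across the image. A general dense layer on the image has $d^4$ parameters, so emulating even one would be too expensive. We instead confine the computation to a $4\times4$ corner, at a cost per operation that does not depend on $d$.

## 2 Preliminaries and notation

Write $\sigma$ for ReLU, $e_i$ for standard basis vectors, $E_{ij}=e_ie_j^\top$, and $\mathbf 1$ for an all-ones array. An image with $w$ channels is an element of $\mathbb R^d\otimes\mathbb R^d\otimes\mathbb R^w$. For $s\in\{-1,0,1\}^2$, define the shift $(X_sh)_{ij}=h_{i+s_1,j+s_2}$, where out-of-range entries are zero. A *convolution* is an operator $\sum_sX_s\otimes W_s$, where the matrices $W_s$ act on channels. Let $U$ be the $d\times d$ matrix with ones on the superdiagonal, and let $V=U^\top$.

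**Architecture.** For $L\ge2$ and convolutions $T^l$, define the pre-activations
$$f^1=T^1x+\mathbf 1\otimes b^1,\qquad f^l=T^l\sigma(f^{l-1})+\mathbf 1\otimes b^l\quad(2\le l\le L).$$
The input $x$ lies in the cube $[0,1]^{d\times d\times c}$. The hidden layers $1,\dots,L-1$ have $w$ channels, and layer $L$ has $k$. The output $f_\theta(x)\in\mathbb R^k$ is the average of $f^L$ over pixels. Equivalently,
$$f_\theta(x)=W^L\,\Pi\,\sigma(f^{L-1})+b^L,\qquad W^L\in\mathbb R^{k\times9w},\tag{1}$$
where $\Pi h\in\mathbb R^{9w}$ lists the pixel averages of the nine images $X_sh$.

**Gradient flow.** For a finite set $D$ of inputs with labels $y_x\in\mathbb R^k$, all parameters are trained by
$$\partial_t\theta=-C^{-2}\nabla\mathcal L(\theta),\qquad \mathcal L(\theta)=\frac1{2|D|}\sum_{x\in D}\|f_\theta(x)-y_x\|^2 .$$
The factor $C^{-2}$ only rescales time. Derivatives are computed by backpropagation with $\dot\sigma(0)=0$. Solutions are locally absolutely continuous curves that satisfy the equation almost everywhere. Stack the outputs into $f_\theta(D)\in\mathbb R^{k|D|}$. The scaled NTK is
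$$\tilde\Theta_t=C^{-2}\,\partial_\theta f_{\theta(t)}(D)\,\partial_\theta f_{\theta(t)}(D)^\top .$$

**Trainability.** A parameter $\theta$ *trains* $D$ if, for all labels with $\|y_x-f_\theta(x)\|\le1$, the flow from $\theta$ exists for all time and every solution has $\mathcal L\to0$. The initialization of Lee et al. (2022) and ours both output zero, in which case these are all labels in the unit ball.

Let $\mathcal D(N,\delta)$ be the family of sets of at most $N$ inputs with pairwise $\ell_\infty$ distances at least $\delta$. An architecture is *$(N,\delta)$-trainable* if there is a distribution of parameters that trains each $D\in\mathcal D(N,\delta)$ with probability at least $1/2$. The distribution may not depend on $D$.

## 3 NTK analysis at optimal size

Throughout this section, $d\ge5$, $9w\ge k$, and $\delta,p\in(0,1)$.

### 3.1 Initialization

We first define random features. Let $\alpha_1,\dots,\alpha_{d-1}$, $\beta_1,\dots,\beta_{d-1}$, and $\gamma_1,\dots,\gamma_c$ be uniform on $[0,1]$, and set
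$$z(x)=\Big[\prod_{l=1}^{d-1}\big((I+\alpha_lU)\otimes(I+\beta_lU)\big)\sum_{a=1}^c\gamma_ax_{:,:,a}\Big]_{1,1}.$$
Let $\Lambda(t)=\operatorname{dist}(t,2\mathbb Z)$. An *$\varepsilon$-hash* is a random function $z\mapsto\Lambda(\omega z+\varphi)$, with $\omega$ uniform on $[0,2/\varepsilon]$ and $\varphi$ uniform on $[0,2]$. Set
$$m=2d-2+c,\qquad \varepsilon=\frac{\delta p^2}{4N^416^m},\qquad \varepsilon'=\frac p{8N^2},$$
$$J=\lfloor\log_2N\rfloor,\qquad M_j=\Big\lceil\frac{64N}{p}\Big(\frac23\Big)^j\Big\rceil,\qquad \mu=\frac p{16N(J+2)} .$$
Take an $\varepsilon$-hash $H$ and $\varepsilon'$-hashes $H_0,\dots,H_J$. All these random choices are independent, and together they form the *seed*. Define
$$u(x)=H(z(x)),\qquad v_j(x)=M_jH_j(u(x)),$$
$$\phi_{j,b}(x)=\frac{\sigma(v_j(x)-b+\mu/2)-\sigma(v_j(x)-b-\mu/2)}{\mu},\qquad b=0,\dots,M_j-1 .$$
The functions $u$ and $v_j$ are jointly continuous in the seed and the input, which range over compact sets. We round the seed to a finite set, finely enough that these functions change by less than $\mu$ on the cube.

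An input $x$ is *regular* if $u(x),v_0(x),\dots,v_J(x)$ all have distance at least $\mu$ from $\mathbb Z$. For regular $x$, the feature $\phi_{j,b}(x)$ is the indicator of $v_j(x)>b$.

**Proposition 1.** *There is a constant $\kappa=\kappa(c,w)$ with the following property. For every seed and every*
$$L\ge\kappa\,\big(d+N/p+\log(1/\delta)\big),$$
*there is a parameter $\theta_0$ of the depth-$L$ network such that:*

1. *$f_{\theta_0}=0$ on the cube.*
2. *No hidden pre-activation vanishes at a regular input.*
3. *For every feature $\phi$ and every $i\le k$, there is a direction $\xi$ in the hidden-layer parameters with $\partial_\theta f_{\theta_0}(x)\,\xi=\phi(x)e_i$ for all regular $x$.*

The initialization $\theta(0)$ is $\theta_0$ with the filters and biases of the last layer multiplied by $C$. Its output is still zero.

### 3.2 Convergence at finite depth

Let $\mathcal E_D$ be the event that every $x\in D$ is regular and that the features, restricted to $D$, span $\mathbb R^D$. The constants in the next two theorems may depend on the architecture and on $N,\delta,p$. They do not depend on the seed, the data, or $C$.

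Theorem 1 supplies the positive definiteness that is a hypothesis in Lee et al. (2022).

**Theorem 1 (Positive definiteness at initialization).** *For every $D\in\mathcal D(N,\delta)$, we have $\Pr[\mathcal E_D]\ge1-p$. There is $\lambda_0>0$ such that $\tilde\Theta_0\succeq\lambda_0I$ on $\mathcal E_D$.*

Theorem 2 shows that the kernel remains nearly constant for all time.

**Theorem 2 (Invariance and convergence).** *There are $C_0,K,\lambda>0$ such that the following holds on $\mathcal E_D$, for all $C\ge C_0$ and all labels with $\|y_x\|\le1$. The flow has a unique solution, and for all $t\ge0$,*
$$\|\tilde\Theta_t-\tilde\Theta_0\|\le K/C,\qquad \mathcal L(\theta(t))\le e^{-2\lambda t}\mathcal L(\theta(0)).$$

### 3.3 Proof outline

The first $d$ layers gather the scalar $z(x)$ in a corner. Distinct inputs receive distinct values, although the gaps may be as small as $\delta e^{-O(d)}$. One hash enlarges these gaps to inverse polynomial size in $N/p$. Performing this expensive hash only once makes the three terms of the depth add rather than multiply.

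The numbers $\lfloor v_j(x)\rfloor$ place the inputs in hash tables of geometrically decreasing size. Each table isolates most of the inputs that the earlier tables did not. Hence $O(N/p)$ features span $\mathbb R^D$.

To compute the features with shared weights, we add a large constant image and filter it. Zero padding turns the constant into a ramp, and a scalar threshold then erases everything outside a $4\times4$ window. Combined with convolutions, this operation gives every matrix of determinant one on the window in a bounded number of layers. The last $O(d)$ layers spread the output registers over the image so that the nine pooled shifts can read them separately. Appendices B and C contain the proofs.

## 4 Lower bounds

### 4.1 Channels and depth

Theorem 3 shows that the number of channels cannot be reduced.

**Theorem 3 (Channel lower bound).** *Suppose $9w<k$. At every depth, for any $k+1$ inputs with affinely independent labels, $\inf_\theta\mathcal L(\theta)>0$.*

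Theorem 4 accounts for each term in the depth. It applies to every initialization distribution and every number of channels.

**Theorem 4 (Depth lower bounds).** *Let $N\ge4$ and $\delta\le1/8$, and suppose that $\mathcal D(N,\delta)$ contains a set of size $N$. If the architecture is $(N,\delta)$-trainable, then*
$$2L\ge d-1,\qquad 10w(c+k+wL)\ge kN,\qquad (18w)^{L+1}\ge\frac1{\delta d^2}.$$

### 4.2 Consequences

**Corollary 5 (Optimal size).** *Fix $c,k,w$. Let $d\ge5$ and $N>k$, and let $N,\delta$ be as in Theorem 4. If $w<\lceil k/9\rceil$, no depth is $(N,\delta)$-trainable. If $w\ge\lceil k/9\rceil$, the least $(N,\delta)$-trainable depth is*
$$\Theta\big(d+N+\log(1/\delta)\big),$$
*with constants depending only on $c,k,w$.*

One-hot labels lie in a hyperplane, which saves one output dimension.

**Corollary 6 (One-hot labels).** *For one-hot labels with $k\ge2$ classes and $d\ge5$, the convergence guarantee of Section 3 holds with $\lceil(k-1)/9\rceil$ channels and initial output $\mathbf 1/k$. With fewer channels, no data set containing every class can be fitted.*

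**Benefit of depth.** Fix $c,k,d,N$ and let $\delta\to0$. A deep network is trainable with $O(\log(1/\delta))$ parameters. By Theorem 4, a network of any fixed depth $L$ needs $\Omega(\delta^{-1/(L+1)})$ channels.

**The earlier limiting kernel.** As a function of either argument, the kernel in Theorem 4 of Lee et al. (2022) is a sum of functions of single $3\times3$ patches. For $d\ge4$, it therefore satisfies identity (2) of Appendix D and is singular on the four positive images used there. Their convergence theorem does not cover these four inputs, while Theorems 1 and 2 do.

## 5 Conclusion

We have found the exact number of channels, and the depth up to constant factors, needed to train this CNN from a data-independent initialization. The results have three limitations. First, the initialization uses very large weights, and we do not bound their size or the condition number of the kernel. Second, the hashed features are designed for interpolation and carry no generalization guarantee. Third, the lower bound involving $\delta$ uses labels near the initial output. It covers all zero-output initializations, but it does not exclude a scheme that succeeds only for labels far from its initial output. It would be interesting to attain the same size with a well-conditioned kernel, and to find the optimal dependence on $w$.

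## Appendix A. Preliminaries

**Lemma 7.** *Let $g$ be a polynomial of degree at most one in each of $m$ independent uniform variables on $[0,1]$. If some coefficient of $g$ has absolute value at least $\delta$, then $\mathbb E|g|^{-1/2}\le4^m\delta^{-1/2}$.*

*Proof.* For $\tau$ uniform on $[0,1]$, we claim that
$$\mathbb E|a+b\tau|^{-1/2}\le4\max(|a|,|b|)^{-1/2}.$$
If $|a|\ge2|b|$, this follows from $|a+b\tau|\ge|a|/2$. Otherwise the maximum is at most $2|b|$, and the expectation is at most $|b|^{-1/2}\int_{-1/2}^{1/2}|t|^{-1/2}dt=2\sqrt2\,|b|^{-1/2}$.

Now write $g=g_0+\tau_mg_1$. One of $g_0,g_1$ contains the large coefficient. Integrate over $\tau_m$ and use induction on $m$. ∎

**Lemma 8.** *Let $H$ be an $\varepsilon$-hash. Each $H(z)$ is uniform on $[0,1]$. If $|z-z'|\ge\varepsilon$, then $(H(z),H(z'))$ has density at most $2$ on $[0,1]^2$.*

*Proof.* Given $\omega$, the variable $\omega z+\varphi$ is uniform modulo $2$. The variable $\omega(z'-z)$ is uniform on an interval of length $\ell\ge2$. Modulo $2$, its density relative to the uniform law is at most $\lceil\ell/2\rceil/(\ell/2)\le2$. Thus $(\omega z+\varphi,\omega z'+\varphi)$ has relative density at most $2$ on the torus. Finally, $\Lambda$ maps the uniform law modulo $2$ to the uniform law on $[0,1]$. ∎

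## Appendix B. Proof of Proposition 1

### B.1 Computing in a corner

Let $\mathcal W=\mathbb R^4\otimes\mathbb R^4\otimes\mathbb R^w$ be the space of images supported on the top-left $4\times4$ window, and let $P$ be the coordinate projection onto $\mathcal W$. We call the $n=16w$ coordinates of $\mathcal W$ *registers*. Register 1 is pixel $(1,1)$ of channel 1.

A *block* is a sequence of $w$-channel layers, each followed by ReLU. A *gate* applies $\sigma$ to one coordinate and fixes the others.

Let $\Phi$ be a continuous map from a subspace of images to images. We say that $\Phi$ *costs* $\ell$ if the following holds. For every image $o$ and every compact subset $\mathcal K$ of the domain, there are an image $o'$ and a block of at most $\ell$ layers that sends
$$h+o\ \longmapsto\ \Phi(h)+o'\qquad(h\in\mathcal K)$$
with no pre-activation equal to zero. We allow one exception: for each gate in $\Phi$, one neuron has the argument of that gate as its pre-activation. We call $h$ the *signal* and $o$ the *offset*.

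Costs add under composition. Translations cost $0$, since they can be absorbed in the offset. Every convolution costs $1$, by taking a large bias. A family of maps is *cheap* if its costs are bounded by a constant depending only on $w$.

Let $S$ be the $4\times4$ matrix with ones on the superdiagonal.

**Lemma 9.** *The projection $P$ is cheap on the space of all images. On $\mathcal W$, the following maps are cheap, uniformly over real polynomials $g$ and matrices $W\in\mathbb R^{w\times w}$: the maps $g(S)$ and $g(S^\top)$ acting on either spatial axis, and the maps $g(S\otimes S\otimes W)$.*

*Proof.* Work along one spatial axis, and let $Q$ project onto its first four positions. We have
$$(I+V)^4\mathbf 1=(1,5,11,15,16,\dots,16).$$
Use one layer to add $B\mathbf 1$, three layers with filter $I+V$ and zero bias, and one layer with filter $-(I+V)$ and bias $15.5B$. For large $B$, the first four layers have positive pre-activations. The last pre-activation is
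$$-(I+V)^4(h+o)+B\big(15.5\cdot\mathbf 1-(I+V)^4\mathbf 1\big).$$
It is positive in positions $1,\dots,4$ and negative elsewhere. Hence $-Q(I+V)^4$ costs $5$.

Choose a real polynomial $r$ of degree at most three with $-(1+t)^4r(t)\equiv g(t)\pmod{t^4}$. Write
$$r(t)=(a_0+a_1t)(r_0+r_1t+r_2t^2)$$
with real coefficients. Apply, in order, the convolutions $V$, $r_0U+r_1I+r_2V$, and $a_0I+a_1V$, followed by $-Q(I+V)^4$. We have $QV=QVQ$ and $QV^4=0$, and $QUV=Q$ because $d\ge5$. The composite is therefore $Qg(V)$, at cost $8$. On $\mathcal W$, this is $g(S^\top)$. Taking $g=1$ on both axes gives $P$.

For $s\in\{(1,0),(0,1),(1,1)\}$, the shift $X_s$ preserves $\mathcal W$, and $X_sX_{-s}=I$ on $\mathcal W$. Put $Y=X_s\otimes W$. On $\mathcal W$,
$$(X_s\otimes I)\big(r_0X_{-s}\otimes I+r_1I\otimes W+r_2X_s\otimes W^2\big)=r_0I+r_1Y+r_2Y^2 .$$
Since $Y^4=0$ on $\mathcal W$, every polynomial in $Y$ is a product of a linear and a quadratic polynomial in $Y$. It therefore costs $3$. ∎

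**Lemma 10.** *On $\mathcal W$, the matrices of determinant one, the gates, and the singular matrices are cheap.*

*Proof.* We use the following fact. If $I+tE_{ij}$ and $I+tE_{ji}$ are cheap, uniformly in $t$, for the edges $\{i,j\}$ of a connected graph, then the special linear group on its vertices is cheap. Indeed, for distinct $i,j,l$, the commutator of $I+tE_{ij}$ and $I+E_{jl}$ is $I+tE_{il}$. Gaussian elimination then uses a number of elementary matrices bounded in terms of the dimension.

*One axis.* Since $S^3=E_{14}$, Lemma 9 supplies the edge $\{1,4\}$. Hence $Z=\operatorname{diag}(-1,1,1,-1)$ is cheap, and so is
$$G_a=(I+aS)Z(I+aS)Z=I+2aE_{23}+a^2(E_{13}-E_{24}).$$
Direct multiplication gives
$$G_aZG_aZ=I+4aE_{23},\qquad G_aG_{-a}(I+2a^2S^2)=I+4a^2E_{13}.$$
Conjugation by $Z$ reverses the sign of $E_{13}$, and our generators are closed under transposition. We obtain the edges $\{2,3\}$ and $\{1,3\}$. Thus $SL_4$ is cheap on either axis.

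*The whole window.* For $G=I+E_{24}$, we have $G^{-1}SG=S+E_{14}$ and $SE_{14}=0$. For any square matrix $Y$, it follows that
$$(I+S\otimes Y)^{-1}(G^{-1}\otimes I)(I+S\otimes Y)(G\otimes I)=I+E_{14}\otimes Y .$$
Take $Y=S\otimes W$. The inverse on the left is a polynomial in $S\otimes S\otimes W$, so $I+E_{14}\otimes S\otimes W$ is cheap. Its own inverse is obtained by replacing $W$ with $-W$. The same identity on the second axis now shows that $I+E_{14}\otimes E_{14}\otimes W$ is cheap.

Conjugating by signed permutations in $SL_4$ gives $I+tE_{ii'}\otimes E_{jj'}\otimes E_{aa'}$ whenever $i\ne i'$ and $j\ne j'$. Any two registers have a common neighbor in the resulting graph. Hence $SL_n$ is cheap.

*Gates.* Let $T=I+X_{(-1,0)}+X_{(0,-1)}$ act on every channel. The image $T\mathbf 1$ equals $1$ at pixel $(1,1)$ and is at least $2$ elsewhere. Use one layer to add $B\mathbf 1$. Then apply $T$, with bias $-B-(To)_{1,1,1}$ in channel 1 and zero bias in the other channels. The pre-activation at register 1 is exactly $(Th)_{1,1,1}$, and all others are positive for large $B$.

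This realizes $T$ followed by a gate on register 1. The map $PT|_{\mathcal W}$ is unipotent, so we can precede the block by its inverse and follow the block by $P$. The result is the gate on register 1. Conjugation by suitable signed permutations in $SL_n$ gives the other gates.

*Singular matrices.* A sufficiently negative translation followed by a gate clears one register, with a strictly negative pre-activation. Every singular matrix has the form $A_1\operatorname{diag}(I_r,0)A_2$ with $A_1,A_2\in SL_n$, so it is cheap. ∎

### B.2 Assembling the network

Call registers $1,\dots,4$ *work registers* and registers $5,\dots,k+4$ *output registers*. Since $k+4<16w$, at least one register is unused.

A *step* applies an affine map and then some gates to the work registers, copies the output registers, and clears the unused ones. Its linear part is singular, so steps are cheap by Lemma 10.

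We build the blocks in order. For each block, we choose a compact set that contains a neighborhood, within the block's domain, of all signals arising from the cube.

**Gathering.** The first layer forms $\sum_a\gamma_ax_{:,:,a}$ in channel 1, with a positive bias in every channel. The next $d-1$ layers apply the convolutions that define $z$. We then apply $P$ and clear all registers except register 1, which holds $z(x)$.

**Features.** If $|t|\le2^r$ with $r\ge1$, define
$$t_r=|t|,\qquad t_l=|t_{l+1}-2^l|\quad(l=r-1,\dots,0).$$
Then $t_l\in[0,2^l]$, and $\Lambda(t_l)=\Lambda(t)$ for $l\ge1$. Hence $\Lambda(t)=1-t_0$. Each absolute value takes one step: store $(\sigma(a),\sigma(-a))$ in registers 1 and 2, and add them in the following step. No gate argument vanishes unless $t\in\mathbb Z$, that is, unless $\Lambda(t)\in\{0,1\}$.

Compute $u$ in this way and keep it in register 3. Since $|z|\le c\,4^{d-1}$, this takes $O(d+c+\log(N/(p\delta)))$ steps. For each $j$, compute $v_j$ in $O(\log(2N/p))$ steps and keep it in register 4. Each feature $\phi_{j,b}$ can then be placed in register 1 in two steps.

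Since $\sum_jM_j=O(N/p)$ and $(J+1)\log(2N/p)=O(N/p)$, the total number of steps is $O(d+c+N/p+\log(1/\delta))$. No gate argument vanishes at a regular input.

**Readout.** Let $q=d-1$ and $R=(I+V)^q\otimes(I+V)^q\otimes I$, which costs $q$. We claim that $\Pi R$ maps $\mathcal W$ onto $\mathbb R^{9w}$.

On one axis, the functionals $\mathbf 1^\top$, $\mathbf 1^\top U$, $\mathbf 1^\top V$ span the same space as the first entry, the last entry, and the sum. Evaluating the latter three on $(I+V)^qe_j$ for $j=1,2,3$ gives
$$\begin{pmatrix}1&0&0\\1&q&\binom q2\\2^q&2^q-1&2^q-1-q\end{pmatrix}.$$
Its determinant is negative, because $\binom q2\ge q$. Taking tensor products proves the claim.

Set $W^L=[I_k\ \ 0]$, and choose a linear map $Y:\mathbb R^k\to\mathcal W$ with $W^L\Pi RY=I_k$. After the last step, replace the signal by $Y$ applied to the output registers. This is a singular map on $\mathcal W$. Then apply $R$, and choose $b^L$ to cancel the offset.

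By (1), the network returns the contents of the output registers. These are zero, which proves properties 1 and 2.

**Tangent directions.** A *probe* consists of a map $A\in SL_n$, one layer with the identity filter, the projection $P$, and $A^{-1}$. It is cheap and leaves the signal unchanged. We include two kinds of probes in the sequence of blocks above.

Consider a small perturbation of a probe's identity layer. The block for $P$ is valid on a neighborhood in the space of all images, so it and all later blocks continue to compute their prescribed maps. The network therefore returns the contents of the output registers immediately after the probe.

For each $i\le k$, include a probe in which $Ae_{4+i}$ is the indicator of the window in channel 1. The derivative of the output with respect to the channel-1 bias of its identity layer is $e_i$. Thus every constant vector is a directional derivative.

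For each feature $\phi$ and each $i\le k$, include a probe while register 1 holds $\phi(x)$. Let $A$ be a signed permutation of determinant one that acts as follows, with all destinations in channel 1:

- Register 1 goes to pixel $(2,2)$.
- Register $4+i$ goes to pixel $(1,1)$.
- Registers $2,3,4$ go to pixels $(1,2),(1,3),(1,4)$.

Any sign needed for the determinant is placed on an unused register. The incoming signal $h$ is supported on the work registers, and $X_{(1,1)}$ annihilates the first row. Hence
$$A^{-1}X_{(1,1)}Ah=\phi(x)e_{4+i}.$$
Perturb the identity filter by $tX_{(1,1)}$. If $o$ is the offset entering that layer, the signal leaving the probe is
$$h+t\,\phi(x)e_{4+i}+t\,A^{-1}PX_{(1,1)}o .$$
The derivative of the output is therefore $\phi(x)e_i$ plus a constant vector. The first kind of probe cancels this constant, which proves property 3.

There are $O(kN/p)$ probes, and $k\le9w$. The depth is thus at most $\kappa(c,w)(d+N/p+\log(1/\delta))$. Identity layers placed after the first layer give any larger depth. ∎

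## Appendix C. Proof of Theorems 1 and 2

### C.1 Proof of Theorem 1

We work with the unrounded seed and exclude four events, each of probability at most $p/4$.

*Gaps in $z$.* For distinct $x,x'\in D$, the polynomial $z(x)-z(x')$ has degree at most one in each of its $m$ variables. The coefficient of $\gamma_a\alpha_1\cdots\alpha_{i-1}\beta_1\cdots\beta_{j-1}$ is $(x-x')_{i,j,a}$. By Lemma 7 and Markov's inequality, some pair has $|z(x)-z(x')|<\varepsilon$ with probability at most
$$\tfrac12N^2\,4^m\sqrt{\varepsilon/\delta}=p/4 .$$

*Gaps in $u$.* Suppose that all gaps in $z$ are at least $\varepsilon$. By Lemma 8, some pair has $|u(x)-u(x')|<\varepsilon'$ with probability at most $\tfrac12N^2\cdot4\varepsilon'=p/4$.

*Collisions.* Condition on values of $u$ with gaps at least $\varepsilon'$. Call $\lfloor v_j(x)\rfloor$ the level-$j$ *bucket* of $x$. Let $D_0=D$, and let $D_{j+1}$ consist of the elements of $D_j$ that share their level-$j$ bucket with another element of $D_j$.

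The hash $H_j$ is independent of $D_j$. By Lemma 8, a given pair collides with probability at most $2/M_j$, so the conditional expectation of $|D_{j+1}|$ is at most $2|D_j|^2/M_j$. Given $|D_j|\le N2^{-j}$, Markov's inequality yields
$$\Pr\big[|D_{j+1}|>N2^{-j-1}\big]\le\frac{4N2^{-j}}{M_j}\le\frac p{16}\Big(\frac34\Big)^j .$$
These probabilities sum to at most $p/4$. Outside these events, $|D_{J+1}|<1$, so $D_{J+1}$ is empty.

*Margins.* Each of the at most $N(J+2)$ numbers $u(x),v_j(x)$ is uniform modulo $1$. One of them lies within $2\mu$ of $\mathbb Z$ with probability at most $4\mu N(J+2)=p/4$.

Outside the four events, rounding the seed preserves all buckets and leaves every input regular. Each bucket indicator is a feature or a difference of two features.

Suppose that $\eta\in\mathbb R^D$ is orthogonal to all features and supported on $D_j$. The level-$j$ bucket of any $x\in D_j\setminus D_{j+1}$ contains no other element of $D_j$, so $\eta_x=0$. Thus $\eta$ is supported on $D_{j+1}$, and induction gives $\eta=0$. This proves $\Pr[\mathcal E_D]\ge1-p$.

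It remains to find a uniform $\lambda_0$. Fix a rounded seed and a size $N'\le N$. Let $\mathcal T$ be the set of $N'$-tuples of regular inputs whose feature matrix has rank $N'$. The regular inputs form a compact set on which the features are continuous and $\{0,1\}$-valued. Hence $\mathcal T$ is compact.

Let $\vartheta$ denote the hidden parameters, with initial value $\vartheta_0$. Let $F(\vartheta,D)$ be the stacked output when the last layer is that of $\theta_0$. By Proposition 1, $\partial_\vartheta F(\vartheta_0,D)$ is continuous in $D$ and has full row rank on $\mathcal T$. Its least singular value is therefore bounded away from zero on $\mathcal T$. Moreover,
$$\tilde\Theta_0\succeq\partial_\vartheta F\,\partial_\vartheta F^\top .$$
There are finitely many rounded seeds and sizes, so one $\lambda_0$ serves all of them. ∎

### C.2 Proof of Theorem 2

Keep the notation of Section C.1, and let $\psi$ be the displacement of the last layer from its initial value. By (1),
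$$f_\theta(D)=C\,F(\vartheta,D)+G(\vartheta,\psi,D),$$
where $G$ is linear in $\psi$ and does not depend on $C$. Put
$$\mathcal J=C^{-1}\partial_\theta f_\theta(D)=\big[\,\partial_\vartheta F+C^{-1}\partial_\vartheta G,\ \ C^{-1}\partial_\psi G\,\big].$$
No hidden pre-activation vanishes on $\mathcal T$. Hence $\mathcal J$ is smooth in $(\vartheta,\psi,1/C,D)$ near the compact set $\{(\vartheta_0,0,0)\}\times\mathcal T$, on which it has full row rank.

There are therefore $r,\lambda,K_1>0$ such that the following holds whenever $\|\theta-\theta(0)\|\le r$, $C\ge1/r$, and $D\in\mathcal T$:

- No hidden pre-activation vanishes.
- $\mathcal J\mathcal J^\top\succeq\lambda N'I$ and $\|\mathcal J\|\le K_1$.
- $\mathcal J$ is $K_1$-Lipschitz in $\theta$.

Let $\rho=f_\theta(D)-y$. While the flow remains in this ball, it is unique and satisfies
$$\partial_t\mathcal L=-\frac{\rho^\top\mathcal J\mathcal J^\top\rho}{N'^2}\le-2\lambda\mathcal L .$$
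Since $\|\rho(0)\|\le\sqrt{N'}$, it follows that
$$\|\partial_t\theta\|=\frac{\|\mathcal J^\top\rho\|}{CN'}\le\frac{K_1}Ce^{-\lambda t}.$$
The total displacement is at most $K_1/(\lambda C)$, which is less than $r$ for large $C$. The flow thus never leaves the ball, and
$$\|\tilde\Theta_t-\tilde\Theta_0\|\le\frac{2K_1^3}{\lambda C}.$$
Take the worst constants over the finitely many seeds and sizes. ∎

## Appendix D. Proof of the lower bounds

### D.1 Proof of Theorem 3

By (1), the outputs of any fixed network lie in an affine subspace of dimension at most $9w<k$. Any $k+1$ outputs are therefore affinely dependent. Affinely dependent tuples form a closed set, and the tuple of labels lies outside it. ∎

### D.2 Proof of Theorem 4

If some parameter trains $D$, then the closure of $\{f_\theta(D)\}_\theta$ has nonempty interior in $\mathbb R^{k|D|}$. The first two bounds follow from this observation.

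*Image size.* Let $x^0$ have all entries $1/2$. Obtain $x^1$, $x^2$, and $x^{12}$ by raising to $1$, in channel 1, pixel $(1,1)$, pixel $(d,d)$, and both pixels, respectively. If $2L<d-1$, no pixel of $f^L$ depends on both corners. Averaging over pixels gives
$$f_\theta(x^{12})-f_\theta(x^1)-f_\theta(x^2)+f_\theta(x^0)=0\tag{2}$$
for every $\theta$. These four inputs cannot be trained.

*Sample size.* Take $D\in\mathcal D(N,\delta)$ of size $N$. The map $\theta\mapsto f_\theta(D)$ is semialgebraic, so the closure of its image has dimension at most the number of parameters. This number is at most $10w(c+k+wL)$, and it must be at least $kN$.

*Separation.* Consider the line $x(s)=x^0+se$, where $e$ is the indicator of one input entry, and fix $\theta$. For each hidden neuron in layer $l$, the line can be cut into at most $(18w)^l$ intervals on whose interiors its pre-activation is affine and has constant sign in $\{-,0,+\}$.

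Two intervals suffice for $l=1$. For the inductive step, take the common refinement of the partitions of the neuron's at most $9w$ inputs, and split each interval at most once more. Summing over all hidden neurons gives at most $wd^2(18w)^L$ cut points.

Let $s$ be uniform on $[1/8,3/8]$. The interval $[s-\delta,s+\delta]$ contains a cut point with probability at most $8\delta wd^2(18w)^L$. If the third inequality of the theorem fails, this is less than $1/2$. By Fubini's theorem, for any initialization distribution there is then a fixed $s$ whose interval contains no cut point with probability greater than $1/2$.

On that event, the backpropagation Jacobian $\partial_\theta f_\theta(x(\cdot))$ is affine on the interval. Indeed, each of its entries is a fixed affine function of the activations of one layer, or of the input. Give the inputs $x(s-\delta),x(s),x(s+\delta)$ the labels obtained by adding $\tfrac12e_1,-e_1,\tfrac12e_1$ to their initial outputs.

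The gradient of the loss is a multiple of the second difference of this affine Jacobian, so it vanishes. The constant curve is therefore a solution with positive loss. This fixed set of three inputs is trained with probability less than $1/2$, a contradiction. ∎

### D.3 Proof of Corollaries 5 and 6

For Corollary 5, Theorem 3 settles the case $9w<k$, since affinely independent labels exist arbitrarily close to any $k+1$ outputs. For $9w\ge k$, Theorems 1 and 2 with $p=1/2$ give the upper bound. The first two inequalities of Theorem 4 give $d=O(L)$ and $N=O(L)$. The third gives
$$\log(1/\delta)\le(L+1)\log(18w)+2\log d=O(L).$$

For Corollary 6, rotate the output space so that its last coordinate is along $\mathbf 1/\sqrt k$. This rotation acts orthogonally on the last-layer parameters, so it commutes with gradient flow. Every label now has last coordinate $1/\sqrt k$, and its other coordinates form a vector of norm at most one.

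Use the construction of Section 3 for the first $k-1$ outputs. Give the last output a zero filter and bias $1/\sqrt k$. Its residual is zero, so its parameters do not move and it contributes nothing to the other gradients. Theorems 1 and 2 then apply. Conversely, the $k$ one-hot vectors span an affine space of dimension $k-1$, so (1) forces $9w\ge k-1$. ∎
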